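# THE COVERAGE ERROR OF THE BOOTSTRAP IN K-MEANS CLUSTERING

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $b_n$ be the vector of optimal $k$-means centers of $n$ independent observations in $R^d$. Jhun (1990) proved that the bootstrap is consistent for $b_n$ and left open whether studentizing improves its rate. We answer this question for coverage probabilities. We assume a smooth, rapidly decreasing density with square-integrable location scores of all orders, and a unique nondegenerate optimum near which the population criterion is smooth. For a fixed number of resamples, nested to any depth, we expand the joint law of $b_n$ and its replicates against even functions. The expansion contains an even, non-polynomial term of order $n^{-1/2}$, given by an integral over the faces between clusters. Suppose the density does not vanish identically on these faces. Then both the ordinary bootstrap ellipsoid and the one studentized by an inner bootstrap have coverage error of exact order $n^{-1/2}$, at every level outside a discrete set and for sufficiently large fixed numbers of resamples. Both constants are found explicitly.

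## 1. Introduction

Let $X_1,\dots,X_n$ be a sample from a distribution $F$ on $R^d$. For $a=(a_1,\dots,a_k)$ put $\ell(x,a)=\frac12\min_j|x-a_j|^2$. The $k$-means estimate $b_n$ minimizes $\sum_i\ell(X_i,a)$, and its target $b$ minimizes $W(a)=E\ell(X,a)$. Pollard (1982) proved that $n^{1/2}(b_n-b)$ is asymptotically normal. The limiting covariance involves the density on the faces between clusters and is awkward to estimate.

Jhun (1990) showed that the bootstrap avoids this estimation. He compared two confidence regions by simulation, one based on $n^{1/2}(b_n-b)$ ("Bootstrap 1") and one on its studentized form ("Bootstrap 2"). He noted that the second has the better rate for a mean, and that the corresponding question for $k$-means was unanswered. Hofmans et al. (2015) report further simulations. We know of no published rate for either region.

For smooth functions of means, symmetric bootstrap intervals have coverage error $O(n^{-1})$, and $O(n^{-2})$ after studentizing (Hall (1992)). No $n^{-1/2}$ term appears, because the first Edgeworth term is odd. Hall (1986), Lam (2022) and He, Lam and Yan (2026) treat finite numbers of resamples in that setting. These results do not apply here, since the estimating equation jumps whenever an observation changes cluster.

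Among estimators with such jumps, the sample quantile is best understood. Singh (1981) found the rate $n^{-1/4}$ for its bootstrap distribution. Falk and Kaufmann (1991) found a coverage error of order $n^{-1/2}$, and Hall and Martin (1991) studied studentizing by the bootstrap variance. These are the closest precedents for our result, and they rest on order statistics. For regression quantiles see De Angelis, Hall and Young (1993), Portnoy (2012) and Franguridi, Gafarov and Wüthrich (2021). Horowitz (1998) obtains refinements by smoothing the criterion.

In this paper the joint law of $b_n$ and finitely many nested replicates is expanded (Theorem 1). This gives the coverage of a general class of bootstrap ellipsoids (Theorem 2). Under the conditions of Section 2.1, and when there is density on the faces, studentizing by an inner bootstrap does not improve the rate (Theorem 3). The numbers of resamples are fixed as $n\to\infty$, as in Jhun's simulations. For infinitely many outer resamples we obtain only a lower bound.

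The proof treats the minimizer as the gradient of a Legendre transform and integrates by parts. Differentiating an optimal value to study the optimizer is a known device; see for example Pimentel (2014). Translation equivariance and a Littlewood–Paley decomposition then lead from smooth functions to coverage events.

## 2. Coverage probabilities

### 2.1 Asymptotic method

Let $k\ge2$ and $q=kd$. We assume throughout that

(i) $b$ is unique up to relabelling;

(ii) $W$ is $C^4$ near $b$, and $\Gamma=\nabla^2W(b)$ is positive definite;

(iii) $F$ has a density $f$ in the Schwartz class, and $\int_{f>0}(\partial_1^rf)^2/f<\infty$ for every $r\ge1$.

Finite mixtures of nondegenerate normal laws satisfy (iii). Given (iii), the smoothness in (ii) is automatic if $d=1$. It is also automatic if the $b_j$ are affinely independent, since an affine map depending smoothly on $a$ then takes the cells to fixed cones.

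Let $\psi(x,a)=\nabla_a\ell(x,a)$. Its block for the nearest center $a_j$ is $a_j-x$, and its other blocks vanish. Put $V=\operatorname{Cov}\psi(X,b)$. Pollard's limit law is $N(0,\Sigma)$, with $\Sigma=\Gamma^{-1}V\Gamma^{-1}$.

On the face common to cells $j<l$ of $b$, let $\tau$ be surface measure multiplied by $f(x)/|b_j-b_l|$. Let $J(x)\in R^q$ be the jump of $\psi$ there. Its $j$th block is $b_j-x$ and its $l$th block is $x-b_l$. Integrating over all faces, define

$$\Lambda(h)=\int|J\cdot h|\,JJ^\top d\tau,\qquad A(h)=\Gamma^{-1}\Lambda(h)\Gamma^{-1}.\tag{1}$$

### 2.2 Bootstrap procedures

Fix a finite rooted tree. The root $0$ carries the data. Every other node carries $n$ draws with replacement from the sample at its parent. Let $\hat b_v$ be the optimal centers at node $v$, labelled to match those of the parent, with $\hat b_0=b_n$ labelled to match $b$. Put $\hat h_v=n^{1/2}(\hat b_v-b)$ and $\hat h=(\hat h_v)\in R^N$.

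For $h\in R^N$ write $u_0=h_0$, $u_v=h_v-h_{\mathrm{parent}(v)}$ and $u=(u_v)_{v\ne0}$. At $h=\hat h$ the vector $u$ is observable. We consider regions

$$\{a:\ n(b_n-a)^\top H(u)(b_n-a)\le1\}.$$

Call $H$ *admissible* if it is positive definite, even and semialgebraic, and is locally Lipschitz off a closed semialgebraic set $\mathcal Z$ of codimension at least 2. The region covers $b$ when $\hat h$ lies in

$$\mathcal A=\{h:u_0^\top H(u)u_0\le1\}.$$

*Bootstrap 1.* The root has children $1,\dots,B$. Put $R_i=(u_i^\top Qu_i)^{1/2}$ for $0\le i\le B$, where $Q$ is a fixed positive definite matrix.

*Bootstrap 2.* Each of the nodes $0,\dots,B$ has $B_1\ge q+1$ further children $(i,l)$. Put

$$\hat\Sigma_i=B_1^{-1}\sum_lu_{il}u_{il}^\top,\qquad R_i=(u_i^\top\hat\Sigma_i^{-1}u_i)^{1/2}.$$

Thus we take Jhun's second method to be the bootstrap-$t$, with his bootstrap estimate of the covariance.

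Both methods cover when $R_0\le R_{(j)}$, the $j$th smallest of $R_1,\dots,R_B$. Both are admissible, with $\mathcal Z$ the set where some $u_i=0$, $1\le i\le B$, or some $\hat\Sigma_i$ is singular. On $\mathcal Z$ take $H=I$.

Let $C_{vv'}$ be the number of common ancestors of $v$ and $v'$, each node counting as its own ancestor. Let $\zeta\sim N(0,C\otimes\Sigma)$, with density $p$. The increments $u_v$ of $\zeta$ are independent $N(0,\Sigma)$. Define $\mathcal E$ on smooth functions by

$$\int\chi\,d\mathcal E=-\frac14\sum_{v\ne v'}C_{vv'}\,E\operatorname{tr}\big[A(\zeta_v-\zeta_{v'})\,\partial_v\partial_{v'}^\top\chi(\zeta)\big].\tag{2}$$

One integration by parts shows that $\mathcal E$ is the divergence of a bounded field with Gaussian decay. A second shows that it is a finite signed measure. It is a mixture of densities on $R^N$ and on the hyperplanes $J\cdot(h_v-h_{v'})=0$, so it does not charge semialgebraic sets of codimension 2.

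**Theorem 1 (Joint expansion).** *Assume (i)–(iii). Let $\chi$ be even, bounded by 1, and continuous off a semialgebraic set of codimension at least 2. Suppose that, for some $D\ge1$, $C_0$ and $0<\sigma\le1$,*

$$\int_{|h|\le\lambda}|\chi(h+x)+\chi(h-x)-2\chi(h)|\,dh\le D\lambda^{C_0}|x|^{1+\sigma}\tag{3}$$

*for all $\lambda\ge1$ and $|x|\le1$. Then, uniformly in such $\chi$ for fixed $C_0$ and $\sigma$,*

$$E\chi(\hat h)=E\chi(\zeta)+n^{-1/2}\int\chi\,d\mathcal E+O(Dn^{-1/2-\sigma/50}).$$

**Theorem 2 (Main result).** *Assume (i)–(iii). For every finite tree and every admissible $H$ there is $\gamma>0$ such that*

$$\Pr(\hat h\in\mathcal A)=\Pr(\zeta\in\mathcal A)+n^{-1/2}\mathcal E(\mathcal A)+O(n^{-1/2-\gamma}).$$

*For Bootstrap 1 and Bootstrap 2, $\Pr(\zeta\in\mathcal A)=j/(B+1)$.*

If the tree consists of the root alone, then $\mathcal E=0$. So Pollard's ellipsoid with the true $\Sigma$ has no $n^{-1/2}$ error. That term is created by resampling.

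The proofs use Lemmas 1–5 of Appendix 1. Fix a small $\delta>0$. We write $X\lesssim Y$, or $X=\tilde O(Y)$, if $X=O(n^{C\delta}Y)$ with $C$ independent of $\delta$. A quantity is *negligible* if it is $O(n^{-r})$ for every $r$.

**Proof of Theorem 1.** Lemma 4 gives an absolutely continuous signed measure $\mathcal L_n$, within $\tilde O(n^{-1})$ of the law of $\hat h$ in total variation. It also gives two bounds for

$$\Delta_n=\mathcal L_n-p\,dh-n^{-1/2}\mathcal E.$$

Let $\eta$ be an even smooth probability density supported in the unit ball. Put $\eta_s=s^{-N}\eta(\cdot/s)$ and $\chi_s=\chi*\eta_s*\eta_s$. Then

$$\chi_{s/2}-\chi_s=(\eta_{s/2}+\eta_s)*\big((\eta_{s/2}-\eta_s)*\chi\big).$$

By (3) and the symmetry of $\eta$, the last factor has $L^1$ norm $O(D\lambda^{C_0}s^{1+\sigma})$ on the ball of radius $\lambda$. By Lemma 4(b), $\Delta_n*\eta_s\lesssim n^{-1/2}/s$. Outside the ball of radius $n^\delta$, $\mathcal L_n$ contributes nothing, and $s\,\Delta_n*\eta_s$ has Gaussian decay. Hence

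$$\Delta_n(\chi_{s/2}-\chi_s)\lesssim Dn^{-1/2}s^\sigma.$$

As $s\to0$, $\chi_s\to\chi$ boundedly and $|\Delta_n|$-almost everywhere. Sum over $s=2^{-r}s_0$, and apply Lemma 4(a) to $\chi_{s_0}$. This gives

$$\Delta_n(\chi)\lesssim n^{-5/8}s_0^{-3}+Dn^{-1/2}s_0^\sigma.$$

Take $s_0=n^{-1/48}$ and $\delta$ small. ∎

**Proof of Theorem 2.** Add $tn^{-1/2}$ to the first coordinate of every observation, where $|t|\le1$. By Lemma 1, outside a negligible event this replaces $\hat h$ by $\hat h+te$. Here $e\in R^N$ has a 1 in the first coordinate of every center and zeros elsewhere. The vector $u$ does not change.

The coverage probability for the shifted data has $t$-derivatives of every order, bounded uniformly in $n$. To see this, divide the $r$th derivative of the joint density by that density. The result is $n^{-r/2}$ times a bounded number of sums, each over at most $r$ distinct indices, of products of the variables $\partial_1^lf/f$. These variables are independent, centered and square integrable. So each sum has $L^2$ norm $O(n^{r/2})$.

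The functions $\Pr(\zeta+te\in\mathcal A)$ and $\mathcal E(\mathcal A-te)$ are also smooth in $t$, because the shift leaves $A(h_v-h_{v'})$ unchanged.

Let $\omega$ be an even polynomial on $[-1,1]$, with integral 1 and vanishing moments of orders $1,\dots,r-1$. Put

$$\chi^\rho(h)=\int_{-1}^1\omega(t)\,1_{\mathcal A}(h+\rho te)\,dt.\tag{4}$$

By Taylor's theorem, replacing $1_{\mathcal A}$ by $\chi^\rho$ changes each of the three terms in Theorem 2 by $O(\rho^r)$, apart from a negligible error. By Lemma 5, $\chi^\rho$ satisfies (3) with $D=O(1/\rho)$ and with exponents independent of $\omega$. Apply Theorem 1 with $\rho=n^{-\sigma/100}$, and choose $r\ge100/\sigma$.

Finally, under $\zeta$ the $R_i$ are independent with a common continuous law. This gives the value $j/(B+1)$. ∎

## 3. Comparison of the methods

### 3.1 Bootstrap 1 versus Bootstrap 2

Put

$$T_1=\int(J^\top\Sigma J)^{1/2}\,J^\top V^{-1}J\,d\tau,\qquad T_2=\int\frac{(J^\top\Gamma^{-1}J)^2}{(J^\top\Sigma J)^{1/2}}\,d\tau.$$

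Let $\mathcal B$ be the density of the Beta$(j,B+1-j)$ law.

**Theorem 3.** *Assume (i)–(iii) and $\tau\ne0$. There are bounded real-analytic functions $c_1,c_2$ on $(0,1)$, independent of $B$ and $j$, with the following properties.*

*(a) For Bootstrap 1, $\mathcal E(\mathcal A)=\int_0^1c_1\mathcal B$. The function $c_1$ is negative near 0, and*

$$c_1(\alpha)=O\big((1-\alpha)|\log(1-\alpha)|^{3/2}\big)\quad\text{as }\alpha\to1.$$

*(b) For Bootstrap 2, $\mathcal E(\mathcal A)\to\int_0^1c_2\mathcal B$ as $B_1\to\infty$, and*

$$c_2(\alpha)\sim\frac{T_1+2T_2}{\sqrt\pi\,q(q+2)}\,(1-\alpha)\log^2(1-\alpha)\quad\text{as }\alpha\to1.$$

*(c) Let $\alpha$ lie outside the discrete set of zeros of $c_1c_2$, and let $j=\lceil\alpha B\rceil$. For every large $B$, and then every large $B_1$, the coverage of each method differs from $j/(B+1)$ by a term of exact order $n^{-1/2}$.*

**Proof.** *Step 1: a Gaussian model.* Let $\beta_a$, one for each node $a$, be independent centered Gaussian fields on $R^q$, independent of $\zeta$, with covariance

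$$E\beta_a(x)\beta_a(x')^\top=\tfrac12\{A(x)+A(x')-A(x-x')\}.$$

Perturb $\zeta_v$ by $\varepsilon\sum_a\beta_a(\zeta_v-\zeta_a)$, summing over the ancestors $a$ of $v$. We claim that if a smooth $\chi$ is even in each increment separately, then (2) is the coefficient of $\varepsilon^2$ in the perturbed value of $E\chi$.

The terms $-\frac12A(x-x')$ give exactly (2). The other terms combine into multiples of

$$E\operatorname{tr}\big[A(\zeta_v-\zeta_a)\,\partial_v(\partial/\partial u_a)^\top\chi\big],$$

with $a$ a strict ancestor of $v$. These vanish, because the integrand is odd in $u_a$.

The claim extends to smooth functions of $R_0,\dots,R_B$ that are bounded with their derivatives, provided $B_1$ is large. For this, cut off near the singular matrices and use the inverse moments of the Wishart law. The singularity of the norm at $u_i=0$ is harmless, since $q\ge2$.

*Step 2: the rank.* Write the perturbed $R_i$ as $R_i+\varepsilon Y_i+\varepsilon^2Z_i+\cdots$. Let $G$ and $g$ be the common distribution function and density of the $R_i$. Define

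$$z(r)=E[Z_1|R_1=r]-E[Z_0|R_0=r],\qquad m(r)=E[Y_1^2|R_1=r]-E[Y_0^2|R_0=r],$$

$$\Xi_i(r)=g(r)E[Y_i|R_i=r,\beta_0],\qquad S_i(r,r')=E\,\Xi_i(r)\Xi_1(r')\quad(i=0,1).$$

By Step 1, $\mathcal E$ acts on $\chi(R_0,\dots,R_B)$ as

$$E\Big[\sum_iZ_i\partial_i\chi+\tfrac12\sum_{i,i'}Y_iY_{i'}\partial_i\partial_{i'}\chi\Big].$$

This is a sum of three kinds of perturbation. The distribution function of each $R_i$, $i\ge1$, changes relative to that of $R_0$ by $-gz+\frac12(gm)'$. The joint distribution function of each pair $1\le i<i'$ changes by $S_1$. That of each pair $(0,i)$ changes by $S_0$.

Now $R_0\le R_{(j)}$ means that fewer than $j$ of the other $R_i$ lie below $R_0$. The derivative of $\Pr\{\mathrm{Bin}(B,x)<j\}$ is $-\mathcal B(x)$. Therefore

$$\mathcal E(\mathcal A)=\int_0^\infty\Big\{\mathcal B(G)g^2z+\tfrac12(\mathcal B(G)g)'gm-\tfrac12\mathcal B'(G)g\,S_1(r,r)-\mathcal B(G)\,\partial_1S_0(r,r)\Big\}dr.\tag{5}$$

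To justify this for the indicator, add small independent smooth noises to the $R_i$ and let them tend to zero. The boundary of $\mathcal A$ is $|\mathcal E|$-null, since the hyperplanes in $\mathcal E$ do not constrain $u_0$. The kernels $S_1$ and $\partial_1S_0$ are bounded, continuous and integrably decaying, by the formulas in Steps 3 and 4.

For the kernels in Step 3, and the limiting kernels in Step 4, we may integrate (5) by parts. It becomes $\int_0^1c\,\mathcal B$, where, at $\alpha=G(r)$,

$$c(\alpha)=gz-\tfrac12(gm)'+\frac1{2g}\frac d{dr}S_1(r,r)-\frac1g\,\partial_1S_0(r,r).\tag{6}$$

In any linear coordinates, $A(x)$ is an integral of terms $|\theta\cdot x|\,ww^\top$ with $|\theta|=1$. Moreover $\theta\cdot w>0$, because $J^\top\Gamma^{-1}J>0$. Everything above is linear in $A$. So we may compute with $\beta_0(x)=w\,\mathbb B(\theta\cdot x)$, where $\mathbb B$ is a two-sided Brownian motion, and integrate afterwards. In coordinates with $\Sigma=I$,

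$$T_1=\int|w|^2d\tau\ \ge\ T_2=\int(\theta\cdot w)^2d\tau>0.$$

*Step 3: Bootstrap 1.* Use coordinates with $Q=I$, and write $u_1=r\nu$ with $|\nu|=1$. Then $Y_0=Z_0=0$, $Y_1=\nu\cdot\beta_0(r\nu)$ and $2rZ_1=|\beta_0(r\nu)|^2-Y_1^2$. Let $E_r$ average over independent $\nu,\nu'$ having the conditional law given $r$. We obtain

$$m=rE_r\,\nu^\top A(\nu)\nu,\qquad z=\tfrac12E_r\operatorname{tr}A(\nu)-\frac m{2r},\qquad S_1(r,r)=-\tfrac12rg^2E_r\,\nu^\top A(\nu-\nu')\nu'.$$

The conditional density of $\nu$ is proportional to $\exp(-r^2\nu^\top\Sigma^{-1}\nu/2)$. So $c_1$ is analytic, and $c_1=O(r^2g)$ for large $r$. Since $g=O(r(1-G))$ and $r^2=O(|\log(1-G)|)$, the bound in (a) follows.

For uniform $\nu$ put $\nu_1=\theta\cdot\nu$ and $\kappa=E|\nu_1|$. Then

$$E|\nu_1|(\nu\cdot w)^2=\frac{\kappa\{|w|^2+(\theta\cdot w)^2\}}{q+1},\qquad E\,\nu_11\{\nu_1>x\}=\frac\kappa2(1-x^2)^{(q-1)/2}.$$

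The second identity shows that $E_\nu[\nu_1\mathbb B(r\nu_1)]$ has variance $rs_*$, where

$$s_*=\frac{\kappa^2}4\int_{-1}^1(1-x^2)^{q-1}dx.$$

Thus, if $Q=\Sigma^{-1}$ in the original coordinates, (6) reads

$$c_1=g(r)\Big[r^2\Big\{\frac{\kappa(T_1+T_2)}{2(q+1)}-s_*T_2\Big\}-\frac{T_2}2\big\{\kappa-(2q-1)s_*\big\}\Big].\tag{7}$$

For general $Q$ the law of $\nu$ becomes uniform as $r\to0$. The same calculation gives

$$c_1/g\to-\tfrac12\{\kappa-(2q-1)s_*\}\int(\theta\cdot w)^2d\tau.$$

This limit is negative. Indeed $\kappa\le q^{-1/2}$, and the integral in $s_*$ is at most $\{\pi/(q-1)\}^{1/2}$, so

$$\frac{(2q-1)s_*}\kappa\le\frac{(2q-1)\sqrt\pi}{4\sqrt{q(q-1)}}\le\frac{3\sqrt\pi}{4\sqrt2}<1.$$

*Step 4: Bootstrap 2.* By affine invariance take $\Sigma=I$. The field $\beta_1$ enters $R_1$ exactly as $\beta_0$ enters $R_0$. Its contribution therefore cancels in $z$ and $m$, and only the effect of $\beta_0$ on $R_1$ remains.

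Write $R_i=|u_i|\varkappa_i$, where $\varkappa_i$ is independent of $|u_i|$. Conditioning on $R_i=r$ and multiplying by $g(r)$ amounts to setting $|u_i|=r/\varkappa_i$ and inserting the weight $\varkappa_i^{-1}g_q(r/\varkappa_i)$. Here $g_q$ is the density of the length of a standard normal vector. Since $Y_0/R_0$ does not depend on $|u_0|$, the function $\Xi_0$ is smooth in $r$.

As $B_1\to\infty$, $\hat\Sigma_i$ and its inverse tend to $I$ in every $L^p$. The $\varepsilon$-coefficients of $\hat\Sigma_i$ are averages of conditionally independent terms, and they tend in every $L^p$ to their conditional means. The fields are $L^p$-continuous, and the moments of $\varkappa_i^{\pm1}$ give a dominating power of $r$. So (5) converges to the same expression with $g=g_q$ and with these averages replaced by their means.

Put $u_1=r\nu$ and $t=r\nu_1$. Let $\varphi,\Phi$ be the standard normal density and distribution function. The limiting first coefficient of $\hat\Sigma_1$ is

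$$\Delta=(\theta w^\top+w\theta^\top)\,\mathbb D(t),\qquad \mathbb D(t)=\int\varphi(t-x)\,d\mathbb B(x).$$

The second coefficient, $\Delta_2$, has mean $(2/\pi)^{1/2}ww^\top$. Expanding the square of $R_1$ gives

$$Y_1=(\nu\cdot w)\{\mathbb B(t)-t\mathbb D(t)\},\qquad 2rZ_1+Y_1^2=|\beta_0(u_1)|^2-2u_1^\top\Delta\beta_0(u_1)+u_1^\top(\Delta^2-\Delta_2)u_1.$$

In the same way, $Y_0=-(\nu\cdot w)\,t\,\mathbb D(0)$ when $u_0=r\nu$. The covariance of $\mathbb B(t)-t\mathbb D(t)$ is

$$\mathcal V(t,t')=\frac{|t|+|t'|-|t-t'|}2-t\{\Phi(t)-\Phi(t-t')\}-t'\{\Phi(t')-\Phi(t'-t)\}+\frac{tt'e^{-(t-t')^2/4}}{2\sqrt\pi}.$$

With $\nu,\nu'$ independent and uniform, we find

$$m=\int E\,(\nu\cdot w)^2\,\mathcal V(t,t)\,d\tau,$$

$$2rz+m=\int E\Big[|w|^2|t|-(2\Phi(t)-1)\{t|w|^2+(u_1\cdot w)(\theta\cdot w)\}+\frac{|tw+(u_1\cdot w)\theta|^2}{2\sqrt\pi}-\sqrt{\tfrac2\pi}\,(u_1\cdot w)^2\Big]d\tau.$$

Also $S_1(r,r)=T_2g^2s_1(r)$ and $S_0(r,r')=-T_2\,rg(r)g(r')s_0(r')/q$, where

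$$s_1(r)=E\,\nu_1\nu_1'\mathcal V(r\nu_1,r\nu_1'),\qquad s_0(r)=E\,\nu_1\Big\{\Phi(t)-\frac12-\frac{te^{-t^2/4}}{2\sqrt\pi}\Big\}.$$

Hence (6) becomes

$$\frac{c_2}g=z-\frac{m'}2+\Big(r-\frac{q-1}r\Big)\Big(\frac m2-T_2s_1\Big)+\frac{T_2s_1'}2+T_2\Big(1-\frac{r^2}q\Big)s_0.\tag{8}$$

This is analytic for $r>0$ and bounded near 0. As $r\to\infty$,

$$m\sim\frac{r^2(T_1+2T_2)}{2\sqrt\pi\,q(q+2)}.$$

Meanwhile $z$, $m'$ and $s_1'$ are $O(r)$, and $s_0=O(1)$. Since $\nu_1\ne\nu_1'$ almost surely, dominated convergence gives $s_1=o(r^2)$. So $c_2\sim rgm/2$. Now $g\sim r(1-\alpha)$ and $r^2\sim2|\log(1-\alpha)|$, which gives (b).

*Step 5.* Neither analytic function vanishes identically, so their zeros are isolated. The Beta law concentrates at $\alpha$ as $B\to\infty$. Part (c) now follows from Theorem 2. ∎

Theorem 3 shows that $c_1/c_2\to0$ as $\alpha\to1$. In that limit studentizing makes the constant worse. At a given level the two constants must be compared through (6) and (8).

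Infinitely many outer resamples do not remove the error. Let $\pi_n(\alpha)$ be the coverage when the exact conditional $\alpha$-quantile of $R_1$ is used. As in Hall (1986), the coverage with $B$ resamples is $\int\pi_n\mathcal B$. Hence

$$\liminf_{n\to\infty}\ n^{1/2}\sup_\alpha|\pi_n(\alpha)-\alpha|\ \ge\ \sup_{B,j}|\mathcal E(\mathcal A)|.$$

When $\tau\ne0$, the right side is positive for Bootstrap 1, and for Bootstrap 2 with any large fixed $B_1$.

### 3.2 Examples

Jhun's two examples are piecewise uniform and do not satisfy (iii). The following are smooth counterparts.

**Example 1.** If $f$ vanishes on all the faces, then $\mathcal E=0$. Both methods have coverage error $O(n^{-1/2-\gamma})$.

**Example 2.** Fit two clusters to $N(0,1)$. Then $b=(2/\pi)^{1/2}(-1,1)$, the measure $\tau$ has mass $1/4$, and $T_1=T_2=\frac14\{8/(\pi-2)\}^{3/2}$. For $Q=\Sigma^{-1}$, formula (7) gives

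$$c_1(\alpha)=\frac{4\sqrt2}{\pi^2\sqrt{\pi-2}}\Big(\frac{2r^2}3-1\Big)re^{-r^2/2},\qquad r^2=-2\log(1-\alpha).$$

At the 95% level and for large $B$, the leading error is an excess coverage of about $0.20\,n^{-1/2}$.

## 4. Appendix 1

Put $\lambda=n^\delta$, and let $m_{vi}$ be the multiplicity of $X_i$ at node $v$. The vector $\hat h$ minimizes

$$L(h)=\sum_v\sum_im_{vi}\{\ell(X_i,b+n^{-1/2}h_v)-\ell(X_i,b)\}.$$

Since $\ell(x,a)-|a|^2/2$ is concave in $a$, so is $L(h)-|h|^2/2$. We let $\Gamma$ act on $R^N$ block by block.

**Lemma 1.** *There is a $\sigma$-field $\mathcal G$ such that, for $|h|\le\lambda$,*

$$L(h)=\tfrac12h^\top\Gamma h+P(h)-y\cdot h,$$

*where $P$ is $\mathcal G$-measurable and $E[y|\mathcal G]=0$. Statements (a) and (b) hold on an event in $\mathcal G$ with negligible complement.*

*(a) Uniformly over points of differentiability,*

$$\nabla P\lesssim n^{-1/4},\qquad \nabla P(h)-\nabla P(h')\lesssim n^{-1/4}|h-h'|^{1/2}+n^{-1/2}.$$

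*(b) The matrix $\Omega=\operatorname{Cov}(y|\mathcal G)$ equals $C\otimes V+\tilde O(n^{-1/2})$. The conditional density of $y$ is, uniformly,*

$$\varphi_\Omega(y)\{1+n^{-1/2}\Pi(y)\}+\tilde O(n^{-1}).$$

*Here $\varphi_\Omega$ is the $N(0,\Omega)$ density, and $\Pi$ is an odd cubic polynomial with coefficients $\lesssim1$.*

*(c) Outside a negligible event, $|y|$ and $|\hat h|$ are at most $\lambda^{1/2}$, and the minimizer is unique.*

**Proof.** The multiplicities have bounded moments of all orders. Induction along the tree gives $Em_{vi}m_{v'i}=C_{vv'}+O(1/n)$. The resamples are generated by independent uniform indices. Changing one index changes $\sum_im_{vi}m_{v'i}$ by an amount that is $\lesssim1$ in every $L^p$. So Burkholder's inequality gives

$$n^{-1}\sum_im_{vi}m_{v'i}=C_{vv'}+\tilde O(n^{-1/2})$$

outside a negligible event. We may also assume that all $m_{vi}$ and $|X_i|$ are at most $\lambda$.

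Define the convex sets

$$O_j=\{x:|x|\le\lambda,\ \ |x-b_l|^2-|x-b_j|^2>\lambda^3n^{-1/2}\text{ for all }l\ne j\}.$$

The rest of the space, $O_0$, has probability $\lesssim n^{-1/2}$. Let $\mathcal G$ record the resampling indices, the set $O_j$ containing each $X_i$, and the values of the $X_i$ in $O_0$.

For $j\ge1$, a point of $O_j$ keeps its nearest center throughout $|h|\le\lambda$. Hence $L-E[L|\mathcal G]=-y\cdot h$, where

$$y_{vj}=n^{-1/2}\sum_{X_i\in O_j}m_{vi}\big(X_i-E[X|X\in O_j]\big).$$

Put $K=E[L|\mathcal G]-EL$. By (ii),

$$\nabla P(h)=\nabla K(h)+n^{-1/2}q_2(h)+\tilde O(n^{-1}),\tag{9}$$

where $q_2$ is a fixed homogeneous quadratic map. Also $\nabla^2(P-K)\lesssim n^{-1/2}$.

(a) Given the multiplicities, $n^{1/2}\nabla K(h)$ is a sum of independent centered terms. After the negligible truncation these have size $\lesssim1$ and variance $\lesssim n^{-1/2}$. For the increment between $h$ and $h'$, the variance is $\lesssim n^{-1/2}|h-h'|$. Bernstein's inequality gives (a) on a grid of mesh $n^{-1/2}$.

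The points whose nearest center changes within a given grid cell form a set of probability $\lesssim1/n$. Simultaneously for all cells, these sets contain $\lesssim1$ observations. So $\nabla K$ oscillates by $\lesssim n^{-1/2}$ on each cell.

(b) The statement about $\Omega$ follows from Bernstein's inequality. The density of $X$ given $O_j$ has bounded variation, uniformly in $n$. So its characteristic function $\phi$ is $O(1/|t|)$. Together with $1-|\phi(2t)|^2\le4(1-|\phi(t)|^2)$, this gives

$$|\phi(t)|\le(1+c|t|^2)^{-1/2}.$$

The matrix $C$ is positive definite and $m_{vi}\le\lambda$. Hence for every $t=(t_{vj})$ there is a $j$ such that at least $n^{1-3\delta}$ observations in $O_j$ satisfy $|\sum_vm_{vi}t_{vj}|\ge c|t|$. The conditional characteristic function of $y$ is therefore at most $(1+c|t|^2/n)^{-n^{1-3\delta}/2}$ in modulus. Its integral over $|t|>\lambda^2$ is negligible. On $|t|\le\lambda^2$, expand its logarithm through the cubic term, with error $\lesssim1/n$, and invert.

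(c) Bernstein's inequality bounds $y$. Each center $\hat b_{vj}$ is a mean of observations. The grid argument shows that the empirical criterion at $v$ is within $\tilde O(n^{-1/2})$ of $W$, uniformly over such centers. By Proposition 1, $\hat b_v$ is near $b$.

Near $b$, the same argument shows that the gradients differ by $\tilde O(n^{-1/2})$. Integrating along the segment from $b$ to $\hat b_v$ gives

$$|\hat b_v-b|^2\lesssim n^{-1/2}|\hat b_v-b|.$$

This argument may be run with an arbitrarily small exponent in place of $\delta$, so $|\hat h|\le\lambda^{1/2}$. Finally, the minimum of $L$ on the ball is a concave function of $y$. The minimizer is unique wherever this function is differentiable, hence for almost every $y$. ∎

**Lemma 2.** *For $h,h'\in R^q$ of length at most $\lambda$,*

$$\operatorname{Cov}\big(\psi(X,b+n^{-1/2}h),\psi(X,b+n^{-1/2}h')\big)=V+n^{-1/2}\big\{l(h,h')-\tfrac12\Lambda(h-h')\big\}+\tilde O(n^{-1}),$$

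*where $l$ is a fixed linear function of $(h,h')$.*

**Proof.** The product of the means is $\lesssim1/n$, and we may restrict to $|X|\le\lambda$. If cluster labels were frozen at $b$, the second moment would be $V+\tilde O(1/n)$, because each $b_j$ is the mean of its cell.

Labels change only on a set of probability $\lesssim n^{-1/2}$. Near-ties among three centers have probability $\lesssim1/n$, since the two bisectors involved are either transversal or parallel and distinct. So the faces may be treated separately.

Near the face between cells $j$ and $l$, use as coordinates the foot point $x$ and

$$t=\tfrac12n^{1/2}\big(|X-b_j|^2-|X-b_l|^2\big).$$

With total error $\lesssim1/n$, the probability element is $n^{-1/2}\tau(dx)\,dt$, and $\psi$ equals $\psi^l(x)+J(x)1\{t<-J\cdot h\}$. Here $\psi^l$ is the value of $\psi(x,b)$ on the side of cell $l$.

Subtract the product at $h=h'=0$ and integrate in $t$. Terms with one indicator are linear in $(h,h')$. The term with two indicators is

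$$JJ^\top\min(-J\cdot h,-J\cdot h')=-\tfrac12JJ^\top\{J\cdot(h+h')+|J\cdot(h-h')|\}.\qquad∎$$

The next lemma is deterministic and does not require convexity.

**Lemma 3.** *Let $M(h)=\frac12|h|^2+P(h)$ on the ball $|h|\le4\varrho$, with $\varrho$ large. Suppose $M-\frac12C_1|h|^2$ is concave, where $C_1\ge1$. Suppose also that, for some $\vartheta\le1$,*

$$|\nabla P|\le\vartheta,\qquad|\nabla P(h)-\nabla P(h')|\le\vartheta\big(|h-h'|^{1/2}+\vartheta\big)$$

*at points of differentiability. Let $h(y)$ minimize $M(h)-y\cdot h$. Let $\tilde p$ be supported in $|y|\le\varrho$, with $\|\tilde p\|_{C^2}\le1$.*

*(a) For $\chi\in C^3$,*

$$\int\chi(h(y))\tilde p=\int\big\{\chi-\nabla\chi\cdot\nabla P+\tfrac12\nabla P^\top\nabla^2\chi\nabla P\big\}\tilde p-\frac12\int|\nabla P|^2\operatorname{div}(\tilde p\nabla\chi)+O\big(\varrho^N\vartheta^{5/2}\|\chi\|_{C^3}\big).$$

*(b) For $|y|,|y'|\le\varrho$, we have $|y-y'|\le C_1|h(y)-h(y')|$.*

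*(c) For $\chi=\eta((\cdot-c)/s)$, uniformly in $c$ and $0<s\le1$,*

$$\int\chi(h(y))\tilde p=\int\{\chi-\nabla\chi\cdot\nabla P\}\tilde p+O(\vartheta^2s^{N-1}).$$

**Proof.** Comparison with $h=y$ gives $|h(y)-y|\le2\vartheta$, so the minimizer is interior. A semiconcave function is differentiable at an interior minimum. Hence

$$y-h(y)=\nabla P(h(y)).\tag{10}$$

(a) Put

$$U(y)=-\min_h\{\tfrac12|h-y|^2+P(h)\}.$$

Then $U+\frac12|y|^2$ is the Legendre transform of $M$. So $U$ is locally Lipschitz, and $\nabla U=h(y)-y$ almost everywhere. By (10) and the modulus of $\nabla P$, for almost every $y$,

$$h(y)-y=-\nabla P(y)+O(\vartheta^{3/2}),\qquad U=-P+\tfrac12|\nabla P|^2+O(\vartheta^{5/2}).$$

Expand $\chi(h(y))$ about $y$ to second order, and use the first relation in the quadratic term. The linear term is

$$\int\tilde p\,\nabla\chi\cdot\nabla U=-\int U\operatorname{div}(\tilde p\nabla\chi).$$

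Insert the second relation, and integrate the term in $P$ back by parts.

(b) Write $h=h(y)$, $h'=h(y')$ and $x=h+(y'-y)/C_1$. Minimality and semiconcavity give

$$M(h')+y'\cdot(x-h')\le M(x)\le M(h)+y\cdot(x-h)+\tfrac12C_1|x-h|^2.$$

Therefore

$$\frac{|y-y'|^2}{2C_1}\le M(h)-M(h')-y'\cdot(h-h')\le\tfrac12C_1|h-h'|^2.$$

(c) All terms vanish unless $|c|\le\varrho+3$. By continuity in $c$ we may assume that $x_0=\nabla P(c)$ exists. Put $P_c(h)=P(h)-x_0\cdot h$.

Suppose first that $s\le\vartheta^2$. By (b) the left side is $O(s^N)$. So are $\int\chi\tilde p$ and $x_0\cdot\int\tilde p\nabla\chi$. Also $\nabla P_c=O(\vartheta^2)$ on the support of $\chi$. This proves the claim in this case.

Now let $s>\vartheta^2$, and put $y'=y-x_0$. By (10),

$$|y'-h|\le\vartheta\big(|h-c|^{1/2}+\vartheta\big).$$

If either $h$ or $y'$ lies in the support of $\chi$, both are therefore within $O(s)$ of $c$, and $h-y'=O(\vartheta s^{1/2})$. So the Taylor remainder $\chi(h)-\chi(y')-\nabla\chi(y')\cdot(h-y')$ has integral $O(\vartheta^2s^{N-1})$.

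On the support of $\chi$, the function $U$ formed from $P_c$ equals $-P_c(y')+O(\vartheta^2s)$. Integrating by parts as in (a), the left side of (c) becomes

$$\int\{\chi-\nabla\chi\cdot\nabla P_c\}(y')\,\tilde p(y'+x_0)\,dy'+O(\vartheta^2s^{N-1}).$$

In the second term of the integrand, dropping $x_0$ costs $O(\vartheta^2s^{N-1/2})$. The first term gives $\int(\chi-x_0\cdot\nabla\chi)\tilde p+O(\vartheta^2s^N)$. Adding the two proves (c). ∎

**Lemma 4.** *There is an absolutely continuous signed measure $\mathcal L_n$, supported in $|h|=O(\lambda^{1/2})$ and within $\tilde O(1/n)$ of the law of $\hat h$ in total variation, such that $\Delta_n=\mathcal L_n-p\,dh-n^{-1/2}\mathcal E$ satisfies*

*(a) $\Delta_n(\chi)\lesssim n^{-5/8}\|\chi\|_{C^3}$ for even $\chi$;*

*(b) $\Delta_n\big(\eta((\cdot-c)/s)\big)\lesssim n^{-1/2}s^{N-1}$, uniformly in $c$ and $0<s\le1$.*

**Proof.** Replace $h$ by $\Gamma^{1/2}h$ and $y$ by $\Gamma^{-1/2}y$. We may then take $\Gamma=I$, $V=\Sigma$ and $\Lambda=A$.

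Choose a smooth even cutoff at radius of order $\lambda^{1/2}$. Multiply $\varphi_\Omega(1+n^{-1/2}\Pi)$ and $p$ by it, and call the results $p_{\mathcal G}$ and $p_0$. Then $\|p_{\mathcal G}-p_0\|_{C^2}\lesssim n^{-1/2}$.

Let $\mathcal L_n$ be the image of $p_{\mathcal G}\,dy$ under $h(y)$, averaged over the event of Lemma 1. That lemma gives the total variation bound. It also shows that Lemma 3 applies with $\vartheta=\tilde O(n^{-1/4})$. Absolute continuity follows from Lemma 3(b). All moments used below are polynomially bounded in $n$, so omitting the exceptional event changes them negligibly.

(b) Use Lemma 3(c). Replacing $p_{\mathcal G}$ by $p_0$ costs $\tilde O(n^{-1/2}s^{N-1})$. By (9), $E\nabla P\lesssim n^{-1/2}$. Finally, the $\mathcal E$-integral is $O(s^{N-1})$, because $\mathcal E$ is the divergence of a bounded field.

(a) Let $\|\chi\|_{C^3}=1$, and take expectations of the four terms in Lemma 3(a). In the first term $\Pi$ drops out by parity. Expanding in $\Omega$ leaves

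$$E\chi(\zeta)+\tfrac12E\operatorname{tr}\big[\nabla^2\chi(\zeta)(E\Omega-C\otimes V)\big]+\tilde O(1/n).\tag{11}$$

In the other three terms replace $p_{\mathcal G}$ by $p_0$, at a cost of $\tilde O(n^{-3/4})$. The second term is then $\tilde O(1/n)$ by (9), since $E\nabla K=0$, $q_2$ is even and $\nabla\chi$ is odd.

By (9) and the law of total variance,

$$E\,\nabla P\nabla P^\top=\operatorname{Cov}\nabla L-E\Omega+\tilde O(1/n).$$

Since $\sum_im_{vi}=n$, the mean of $\nabla L$ given the multiplicities is not random. So by Lemma 2 the $(v,v')$ block of $\operatorname{Cov}\nabla L(h)$ is

$$C_{vv'}\big[V+n^{-1/2}\{l(h_v,h_{v'})-\tfrac12A(h_v-h_{v'})\}\big]+\tilde O(1/n).$$

In the third term, the constant part cancels the trace in (11), and the linear part vanishes by parity. What remains is $n^{-1/2}\int\chi\,d\mathcal E$.

The fourth term involves only the diagonal blocks, where $A(0)=0$. Thus $E|\nabla P|^2$ is affine in $h$ up to $\tilde O(1/n)$. The function $\operatorname{div}(p_0\nabla\chi)$ is even and has integral zero, so this term is $\tilde O(1/n)$. The remainder in Lemma 3(a) is $\tilde O(n^{-5/8})$. ∎

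**Lemma 5.** *The function $\chi^\rho$ in (4) is even, bounded, and continuous where $u\notin\mathcal Z$. It satisfies (3) with $D=O(1/\rho)$, and with $C_0$ and $\sigma$ independent of $\rho$ and $\omega$.*

**Proof.** The set $\{t:h+te\in\mathcal A\}$ is an interval bounded by the roots $t_\pm(h)$ of a quadratic. When the discriminant is negative, replace it by zero. Then $\chi^\rho$ is the integral of $\omega1_{[-1,1]}$ from $t_-/\rho$ to $t_+/\rho$. So it is continuous off $\mathcal Z$, and it is semialgebraic in $(h,\rho)$. Evenness follows from that of $H$ and $\omega$.

Consider the set where $|h|\le\mu$ and $\operatorname{dist}(u,\mathcal Z)\ge1/\mu$. By Proposition 2(a), the norms of $H$ and $H^{-1}$ and the local Lipschitz constant of $H$ are bounded there by a power of $\mu$. Along segments in this set, $\chi^\rho$ is therefore Hölder of order $\frac12$ with constant $O(\mu^{C_2}/\rho)$. The exponent $C_2\ge1$ depends only on $H$.

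Fix $x$ with $|x|=s$, and let $\lambda\ge1$ be arbitrary, as in (3). Integrate first along lines parallel to $x$. By Proposition 2(b), each line splits into a bounded number of pieces on which $\chi^\rho$ is monotone and either convex or concave. Monotonicity shows that every line contributes $O(s)$.

Away from the ends of a piece, the second difference has constant sign and its integral telescopes. So a line contributes at most $O(s)$ times the largest oscillation of $\chi^\rho$ over a length $2s$. For a line that stays at distance $1/\mu$ from $\mathcal Z$ within the ball of radius $\lambda+2\le\mu$, this is $O(s^{3/2}\mu^{C_2}/\rho)$.

By Proposition 3, the remaining lines have $(N-1)$-dimensional measure $O(\lambda^N/\mu)$. Take $\mu=(\lambda+2)s^{-1/(4C_2)}$. This gives (3) with $\sigma=1/(4C_2)$. ∎

## 5. Appendix 2

The following known facts were used above.

**Proposition 1 (cf. Pollard (1981)).** *If $E|X|^2<\infty$ and (i) holds, then $W-W(b)$ is bounded away from zero outside any neighborhood of the relabellings of $b$.*

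Indeed, centers that escape to infinity along a minimizing sequence can be discarded in the limit. By uniqueness, fewer than $k$ centers cannot attain $W(b)$.

**Proposition 2 (Bochnak, Coste and Roy (1998); van den Dries (1998)).**

*(a) A semialgebraic function on $[1,\infty)$ is eventually bounded by a power of its argument.*

*(b) For a semialgebraic family of functions on $R$ there is an integer $r$ with the following property. For each member, after removing at most $r$ points, the function is $C^2$ on each remaining interval, with first and second derivatives of constant sign.*

**Proposition 3 (Yomdin and Comte (2004), Chapter 5).** *For a fixed semialgebraic set of dimension at most $l$, its intersection with a ball of radius $R$ can be covered by $O((R/\varepsilon)^l)$ balls of radius $\varepsilon\le R$.*
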